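\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Interpolation in a domain with holes]{On the estimate of interpolation\\ of a matrix function\\ in a convex domain with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 30E10, 41A05}

\keywords{function of a matrix, interpolation polynomial, divided difference, lower estimate, logarithmic capacity}


\begin{abstract}
Let $D$ be a bounded convex plane domain from which finitely many disjoint closed Jordan domains (holes) are removed, and let $A$ be a square matrix with spectrum in $D$. Let $C_n$ be the least constant such that
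\begin{equation*}
\lVert f(A)-p(A)\rVert\le\frac{C_n}{n!}\,\lVert\Omega(A)\rVert\sup_{z\in D}|f^{(n)}(z)|
\end{equation*}
for all $f$ analytic in $D$ and all $z_1,\dots,z_n\in D$, where $p$ is the interpolation polynomial of $f$ at these points and $\Omega(z)=\prod_{k=1}^n(z-z_k)$. It is proved that, for any such $A$ and any norm, the sequence $C_n$ is bounded if and only if all the holes are discs. Otherwise it grows at least exponentially. If the holes are bounded by chord-arc curves, then $\lim C_n^{1/n}$ exists and is expressed through their Green's functions. For one elliptic hole with semi-axes $R_1\ge R_2$, this limit equals $(R_1+R_2)/(2R_2)$.
\end{abstract}

\maketitle

\section*{Introduction}
A common way to compute a function $f$ of a large matrix $A$ is to substitute $A$ into an interpolation polynomial $p$ of $f$~\cite{Higham}. Let $z_1$, \dots, $z_n$ be the points of interpolation (repetitions are allowed), and let $\Omega(z)=\prod_{k=1}^n(z-z_k)$. Extending a result of Mathias~\cite{Mathias} on the Taylor polynomial, Kurbatov and Kurbatova~\cite{KK} proved that, for any norm,
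\begin{equation}\label{e:KK}
\lVert f(A)-p(A)\rVert\le\frac1{n!}
\max_{\substack{t\in[0,1]\\\mu\in\co\{z_1,\dots,z_{n}\}}}\bigl\lVert\Omega(A)f^{(n)}
\bigl((1-t)\mu\mathbf1+tA\bigr)\bigr\rVert,
\end{equation}
provided $f$ is analytic near the convex hull of the points $z_k$ and the eigenvalues of $A$. In particular, if all of them lie in a convex domain $D$ in which $f$ is analytic, then
\begin{equation}\label{e:main}
\lVert f(A)-p(A)\rVert\le\frac{C_n}{n!}\,\lVert\Omega(A)\rVert\sup_{z\in D}|f^{(n)}(z)|
\end{equation}
with a constant $C_n$ that depends on $D$, $A$, and the norm, but not on $n$.

The assumption of~\cite{KK} excludes functions with singularities inside the convex hull of the spectrum, such as $1/z$ for an indefinite Hermitian matrix. In this paper, we find how far it can be relaxed in this direction. We cut holes in a convex domain, allow $f$ to be singular in them, and study the least constant $C_n$ in~\eqref{e:main}.

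It turns out that disjoint round holes leave $C_n$ bounded, while a hole $H$ of any other shape makes it grow at least exponentially (Theorems~\ref{t:lower} and~\ref{t:round}). Namely,
\begin{equation*}
C_n\ge\frac c{n^2}\biggl(\frac{\capa H}{r(H)}\biggr)^n,
\end{equation*}
where $\capa H$ is the logarithmic capacity and $r(H)$ is the radius of the largest disc contained in $H$. For holes bounded by chord-arc curves, we find the exact rate of growth (Theorem~\ref{t:rate}). It depends neither on the matrix nor on the norm. These are worst-case results: the functions that give the lower estimates depend on $n$.

Estimate~\eqref{e:KK} was carried over to rational interpolation in~\cite{FKK}, under the same assumption on the convex hull. Upper estimates of divided differences on smooth Jordan curves and arcs were obtained by Curtiss~\cite{Curtiss} and Cai~\cite{Cai}. We know of no published result on the growth of the best constant in a domain with holes. Two of our tools are classical. The idea of gluing Taylor polynomials taken at nearest points is due to Whitney~\cite{Whitney}, and its $\bar\partial$-version is Dyn$'$kin's pseudoanalytic extension~\cite{Dynkin}. The case of a round hole rests on the M\"obius covariance of the $n$th derivative, known as Bol's identity~\cite{Bol}.

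Section~\ref{s:lower} contains the lower estimate, and Section~\ref{s:upper} contains the upper ones. The exact rate is found in Section~\ref{s:rate}. Section~\ref{s:example} gives a numerical example.

\section{The lower estimate}\label{s:lower}
Throughout the paper, $U\subset\mathbb C$ is a bounded convex domain, $H_1,\dots,H_m\subset U$, $m\ge1$, are pairwise disjoint closed Jordan domains, called \emph{holes}, and
\begin{equation*}
D=U\setminus(H_1\cup\dots\cup H_m).
\end{equation*}
We fix an arbitrary square matrix $A$ with spectrum in $D$ and an arbitrary norm on the space of matrices. By $C_n\in[0,\infty]$ we denote the least constant for which~\eqref{e:main} holds for all $z_1,\dots,z_n\in D$ and all $f$ analytic in $D$ with bounded $f^{(n)}$. The letter $c$ denotes various positive constants that do not depend on $n$, $f$, or the points of interpolation.

For a hole $H$, let $G$ be its complement in the Riemann sphere. Let $\varphi$ be the conformal map of $G$ onto the unit disc $\mathbb D$ such that
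\begin{equation*}
\varphi(z)=\frac{\capa H}{z}+O(z^{-2}),\qquad z\to\infty.
\end{equation*}
Thus $-\log|\varphi|$ is the Green's function of $G$ with pole at infinity. We put $\psi=\varphi^{-1}$. By Carath\'eodory's theorem, $\varphi$ extends to a homeomorphism of $\overline G$ onto $\overline{\mathbb D}$.

\begin{theorem}\label{t:lower}
Let $H$ be any of the holes. Then
\begin{equation*}
C_n\ge\frac c{n^2}\biggl(\frac{\capa H}{r(H)}\biggr)^n,\qquad n=1,2,\dots
\end{equation*}
Here $\capa H\ge r(H)$, with equality only if $H$ is a disc.
\end{theorem}

We first pass to divided differences; for their standard properties see~\cite{deBoor}. Let $\mathcal F_n$ be the set of functions analytic in $D$ with $|f^{(n)}|\le1$. We set
\begin{align*}
M_n&=n!\,\sup\bigl|f[z_0,\dots,z_n]\bigr|,\\
B_n&=n!\,\sup\bigl|(z_0-z_1)f[z_0,\dots,z_n]\bigr|,
\end{align*}
where the suprema are taken over $f\in\mathcal F_n$ and $z_0,\dots,z_n\in D$. The spectral norm is denoted by $\lVert\cdot\rVert_{2\to2}$.

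\begin{lemma}\label{l:scalar}
We have $B_n\le cC_n$ and $C_n\le cM_n$. If $A$ is normal and the norm is $\lVert\cdot\rVert_{2\to2}$, then $C_n\le M_n$.
\end{lemma}
\begin{proof}
The Cauchy integral over small circles around the eigenvalues shows that
\begin{equation}\label{e:calculus}
\lVert Xh(A)\rVert\le c\lVert X\rVert\sup_D|h|
\end{equation}
for every matrix $X$ and every $h$ analytic in $D$. For a normal $A$ and the spectral norm, one can take $c=1$. Since $f(A)-p(A)=\Omega(A)h(A)$ with $h(z)=f[z_1,\dots,z_n,z]$, the upper estimates of $C_n$ follow.

Let $p_0$ and $p_1$ interpolate $f\in\mathcal F_n$ at the points $z_0,z_2,\dots,z_n$ and $z_1,z_2,\dots,z_n$, respectively. By the Newton formula,
\begin{equation}\label{e:exchange}
p_0-p_1=(z_0-z_1)f[z_0,\dots,z_n]\,\Omega_0,\qquad\Omega_0(z)=\prod_{k=2}^n(z-z_k).
\end{equation}
We apply~\eqref{e:main} to $p_0$ and $p_1$, and then~\eqref{e:calculus} to $X=\Omega_0(A)$ and $h(z)=z-z_j$, $j=0,1$. This gives
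\begin{equation*}
n!\,\bigl|(z_0-z_1)f[z_0,\dots,z_n]\bigr|\,\lVert\Omega_0(A)\rVert\le cC_n\lVert\Omega_0(A)\rVert.
\end{equation*}
If no $z_k$ is an eigenvalue, then $\Omega_0(A)\ne0$ and its norm can be cancelled. The remaining cases follow by continuity.
\end{proof}

We denote by $T_a$ the Taylor polynomial of $f$ at a point $a$, of degree at most $n-1$.

\begin{lemma}\label{l:Taylor}
If $f$ is analytic near a rectifiable path $\gamma$ from $a$ to $b$, then
\begin{equation}\label{e:Taylor int}
T_b(s)-T_a(s)=\frac1{(n-1)!}\int_\gamma(s-t)^{n-1}f^{(n)}(t)\,dt,\qquad s\in\mathbb C.
\end{equation}
If $f\in\mathcal F_n$ and $a,b\in D$, then
\begin{equation}\label{e:Taylor est}
|T_b(s)-T_a(s)|\le\frac{B_n}{(n-1)!}\max\{|s-a|,|s-b|\}^{n-1},\qquad s\in\mathbb C.
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $T_t(s)$ with respect to $t$ is $(s-t)^{n-1}f^{(n)}(t)/(n-1)!$, which gives~\eqref{e:Taylor int}. To obtain~\eqref{e:Taylor est}, we pass from the $n$ points $a,\dots,a$ to the $n$ points $b,\dots,b$ by changing one point at a time, and use~\eqref{e:exchange} at each of the $n$ steps.
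\end{proof}

We also need test functions. A function that is analytic in $G$ and is $O(z^{-l})$ at infinity, $l\ge2$, has zero integral over every closed path in $\mathbb C\setminus H$. So it has a single-valued primitive that is $O(z^{-l+1})$. Repeating this $n$ times, we obtain functions $f_{n,k}$, analytic in $G$, such that
\begin{equation}\label{e:test}
f_{n,k}^{(n)}=\varphi^{n+1+k},\qquad f_{n,k}(\infty)=0,\qquad k=0,1,\dots
\end{equation}
All of them belong to $\mathcal F_n$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We write $r=r(H)$ and take $f=f_{n,0}$. Then
\begin{equation}\label{e:residue}
f(z)=(-1)^n\frac{(\capa H)^{n+1}}{n!\,z}+O(z^{-2}),\qquad z\to\infty.
\end{equation}
We extend $f$ smoothly into the hole and estimate this residue by Green's formula.

Fix $\delta>0$ such that all points with $0<\dist(z,H)\le3\delta$ lie in $D$, and put $\varepsilon=\delta/n$. Every point $y$ with $\dist(y,H)\le\varepsilon$ is at distance at most $r$ from $D$. By compactness, there is a measurable map $a:\mathbb C\to\mathbb C\setminus H$ with the following properties. If $\dist(y,H)\ge\varepsilon$, then $a(y)=y$. On the set $\dist(y,H)<\varepsilon$, the map takes finitely many values, all of them in $D$, and $|a(y)-y|<r+\varepsilon$.

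Let $\eta$ be a smooth radial function supported in $|y|\le\varepsilon$ such that $\int\eta=1$ and $\int|\bar\partial\eta|\le c/\varepsilon$ (the integrals are taken with respect to area). The function
\begin{equation*}
F(s)=\int_{\mathbb C}\eta(s-y)\,T_{a(y)}(s)\,dy
\end{equation*}
is smooth on $\mathbb C$. Since $T_y(s)$ is analytic in $y$, the mean value property gives $F(s)=T_s(s)=f(s)$ for $\dist(s,H)\ge2\varepsilon$.

Now let $\dist(s,H)\le2\varepsilon$. Since $\int\bar\partial\eta=0$, we have
\begin{equation*}
\bar\partial F(s)=\int_{\mathbb C}\bar\partial\eta(s-y)\bigl(T_{a(y)}(s)-T_{a(s)}(s)\bigr)\,dy.
\end{equation*}
For $|s-y|\le\varepsilon$, the points $a(y)$ and $a(s)$ lie in $D$ at distance at most $r+2\varepsilon$ from $s$. Hence, by~\eqref{e:Taylor est} and the inequality $(r+2\varepsilon)^{n-1}\le e^{2\delta/r}r^{n-1}$,
\begin{equation*}
|\bar\partial F(s)|\le\frac c\varepsilon\,\frac{B_n}{(n-1)!}(r+2\varepsilon)^{n-1}\le c\,\frac{n^2B_nr^n}{n!}.
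\end{equation*}
The support of $\bar\partial F$ lies in $U$. By~\eqref{e:residue} and Green's formula for a large circle,
\begin{equation*}
2\pi\frac{(\capa H)^{n+1}}{n!}=\biggl|\oint F(s)\,ds\biggr|=2\biggl|\int_U\bar\partial F\biggr|\le c\,\frac{n^2B_nr^n}{n!}.
\end{equation*}
Together with Lemma~\ref{l:scalar}, this proves the estimate.

Finally, let $H$ contain the disc $|z-z_*|\le r$. The function $r/(\psi(u)-z_*)$ maps $\mathbb D$ into itself and vanishes at $0$, where its derivative is $r/\capa H$. By the Schwarz lemma, $r\le\capa H$. In the case of equality this function is a rotation, so $H$ coincides with the disc.
\end{proof}

\begin{remark}
One might try to save~\eqref{e:KK} by replacing the maps $z\mapsto(1-t)\mu+tz$ with other analytic maps $\theta:D\to D$. By~\eqref{e:calculus}, $\lVert\Omega(A)f^{(n)}(\theta(A))\rVert\le c\lVert\Omega(A)\rVert\sup_D|f^{(n)}|$. So, if some hole is not a disc, an exponentially large factor is needed even when the maximum is taken over all such $\theta$.
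\end{remark}

For some holes, the exponential loss is visible on one elementary function.

\begin{example}
Let $H$ be the union of the two overlapping discs $|z\pm1|\le1.1$, let $U$ be the disc $|z|<4$, and let
\begin{equation*}
f(z)=\log\frac{z+1}{z-1}=\int_{-1}^1\frac{dx}{z-x}.
\end{equation*}
Then $|f^{(n)}|/n!\le2/n$ in $D$. For even $n$, take each of the points $\pm i/2$ with multiplicity $n/2$, and let $A$ be the $1\times1$ matrix $(3)$. Then
\begin{equation*}
\frac{|f(A)-p(A)|}{|\Omega(A)|}=\int_{-1}^1\frac{dx}{(x^2+1/4)^{n/2}(3-x)}\ge c\,\frac{2^n}{\sqrt n}.
\end{equation*}
In particular, the discs in the next theorem cannot be allowed to overlap.
\end{example}

\section{The upper estimates}\label{s:upper}
\begin{theorem}\label{t:round}
The sequence $C_n$ is bounded if and only if all the holes are discs. In this case, for normal matrices and the norm $\lVert\cdot\rVert_{2\to2}$, it is bounded by a constant that depends only on $D$.
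\end{theorem}

The following lemma allows us to treat the holes one at a time. The map $\varphi$ corresponding to $H_j$ is denoted by $\varphi_j$.

\begin{lemma}\label{l:split}
Every $f\in\mathcal F_n$ can be written as $f=f_0+f_1+\dots+f_m$, where $f_0$ is analytic in $U$, each $f_j$, $j\ge1$, is analytic outside $H_j$ and vanishes at infinity, and
\begin{equation*}
|f_0^{(n)}|\le c\quad\text{in }U,\qquad|f_j^{(n)}|\le c|\varphi_j|^{n+1}\quad\text{outside }H_j.
\end{equation*}
The constant $c$ depends only on $D$.
\end{lemma}
\begin{proof}
Fix level curves $\Gamma_j$ of $|\varphi_j|$ so close to $H_j$ that the closed domains bounded by them are disjoint and lie in $U$. Put
\begin{equation*}
f_j(z)=\frac1{2\pi i}\oint\frac{f(t)}{z-t}\,dt,
\end{equation*}
where the integral is taken over any level curve of $|\varphi_j|$ that lies inside $\Gamma_j$ and separates $z$ from $H_j$. By the Cauchy formula, $f_0=f-f_1-\dots-f_m$ extends analytically to $U$.

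Integration by parts shows that the same integral expresses $f_j^{(n)}$ through $f^{(n)}$. Using one fixed level curve inside $\Gamma_j$, we obtain $|f_j^{(n)}|\le c$ on and outside $\Gamma_j$. Therefore $|f_0^{(n)}|\le c$ at the points of $U$ that are not inside any $\Gamma_j$, and hence in all of $U$ by the maximum principle. Between $\Gamma_j$ and $H_j$, the function $f_j^{(n)}=f^{(n)}-\sum_{l\ne j}f_l^{(n)}$ is then also bounded by a constant $c$. Since $f_j^{(n)}$ has a zero of order at least $n+1$ at infinity, the Schwarz lemma gives the last estimate.
\end{proof}

We recall that the Hermite--Genocchi formula~\cite{deBoor} represents $n!\,f[z_0,\dots,z_n]$ as an average of $f^{(n)}$ over $\co\{z_0,\dots,z_n\}$. Since $U$ is convex, it gives
\begin{equation}\label{e:f0}
n!\,\bigl|f_0[z_0,\dots,z_n]\bigr|\le c,\qquad z_0,\dots,z_n\in U.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:round}]
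Necessity follows from Theorem~\ref{t:lower}. To prove sufficiency, let $H$ be a disc, and let $f$ be analytic in $G$ with $f(\infty)=0$ and $|f^{(n)}|\le|\varphi|^{n+1}$. By Lemmas~\ref{l:scalar} and~\ref{l:split} and estimate~\eqref{e:f0}, it is enough to show that $n!\,|f[z_0,\dots,z_n]|\le1$ for all points outside $H$.

After an affine change of variable, $H$ is the closed unit disc and $\varphi(z)=1/z$. The function $F(w)=w^{n-1}f(1/w)$ is analytic in $\mathbb D$. Put $w_k=1/z_k$. Substituting $z_j-z_k=-(w_j-w_k)/(w_jw_k)$ into
\begin{equation}\label{e:Lagrange}
f[z_0,\dots,z_n]=\sum_{j=0}^n\frac{f(z_j)}{\prod_{k\ne j}(z_j-z_k)},
\end{equation}
we obtain
\begin{equation}\label{e:inversion}
f[z_0,\dots,z_n]=(-1)^nw_0w_1\cdots w_n\,F[w_0,\dots,w_n].
\end{equation}
By continuity, this also holds for repeated points. When all the points coincide, it becomes Bol's identity $f^{(n)}(1/w)=(-1)^nw^{n+1}F^{(n)}(w)$. Therefore $|F^{(n)}|\le1$ in $\mathbb D$. The disc $\mathbb D$ is convex, so $n!\,|F[w_0,\dots,w_n]|\le1$, and~\eqref{e:inversion} completes the proof.
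\end{proof}

\begin{remark}
Identity~\eqref{e:inversion} also gives a direct analogue of~\eqref{e:KK}. Let $f$ be analytic for $|z|>1$ and vanish at infinity, and let the points $z_k$ and the spectrum of $A$ lie in $|z|>1$. We substitute $A$ for $z_0$ and apply the Hermite--Genocchi formula to $F$, as is done in~\cite{KK} for $f$. For any norm, we obtain
\begin{multline*}
\lVert f(A)-p(A)\rVert\le\frac1{n!\,|z_1\cdots z_n|}\\
\times\max_{\substack{t\in[0,1]\\\mu\in\co\{1/z_1,\dots,1/z_n\}}}\bigl\lVert\Omega(A)A^{-1}F^{(n)}\bigl((1-t)\mu\mathbf1+tA^{-1}\bigr)\bigr\rVert.
\end{multline*}
\end{remark}

For other holes we need a substitute for the Hermite--Genocchi formula that requires no convexity. For $a\ne b$, we set
\begin{equation*}
e_{ab}(t)=\frac{|t-a|+|t-b|}{|a-b|}.
\end{equation*}

\begin{theorem}\label{t:Voronoi}
Let the points $z_0$, \dots, $z_n$ be distinct. For $j<k$, let $\gamma_{jk}$ be an arbitrary rectifiable path from $z_j$ to $z_k$, and let $f$ be analytic in an open set containing all these paths. Then
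\begin{equation*}
n!\,\bigl|f[z_0,\dots,z_n]\bigr|\le n(n+1)\max_{j<k}\frac1{|z_j-z_k|}\int_{\gamma_{jk}}e_{z_jz_k}(t)^{n-1}|f^{(n)}(t)|\,|dt|.
\end{equation*}
\end{theorem}
\begin{proof}
Denote the maximum by $N$, and put $W(s)=\prod_{k=0}^n(s-z_k)$. Consider the Voronoi cells
\begin{equation*}
V_j=\{\,s\in\mathbb C:\,|s-z_j|\le|s-z_k|\text{ for all }k\,\}.
\end{equation*}
The rational function $T_{z_j}/W$ is $O(s^{-2})$ at infinity. Its only possible pole in $V_j$ is $z_j$, and its residue there is the $j$th term of~\eqref{e:Lagrange}. Each edge $E_{jk}=V_j\cap V_k$ of positive length enters $\partial V_j$ and $\partial V_k$ with opposite orientations. Therefore
\begin{align*}
f[z_0,\dots,z_n]&=\sum_{j=0}^n\frac1{2\pi i}\int_{\partial V_j}\frac{T_{z_j}(s)}{W(s)}\,ds\\
&=\sum_{j<k}\frac1{2\pi i}\int_{E_{jk}}\frac{T_{z_j}(s)-T_{z_k}(s)}{W(s)}\,ds.
\end{align*}

For $s\in E_{jk}$, put $d=|s-z_j|=|s-z_k|$. Then $|W(s)|\ge d^{n+1}$. The identity
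\begin{equation}\label{e:Ptolemy}
s-t=\frac{(s-a)(b-t)+(s-b)(t-a)}{b-a}
\end{equation}
with $a=z_j$ and $b=z_k$ gives $|s-t|\le d\,e_{z_jz_k}(t)$. Hence, by~\eqref{e:Taylor int},
\begin{equation*}
|T_{z_j}(s)-T_{z_k}(s)|\le\frac{N|z_j-z_k|\,d^{n-1}}{(n-1)!}.
\end{equation*}

Let $\theta_{jk}=\theta_{kj}$ be the angle at which $E_{jk}$ is seen from $z_j$. The line containing $E_{jk}$ is at distance $|z_j-z_k|/2$ from $z_j$, so $\int_{E_{jk}}d^{-2}|ds|=2\theta_{jk}/|z_j-z_k|$. Moreover, $\sum_{k\ne j}\theta_{jk}\le2\pi$ for each $j$. Thus
\begin{equation*}
\bigl|f[z_0,\dots,z_n]\bigr|\le\frac N{2\pi(n-1)!}\sum_{j<k}2\theta_{jk}\le\frac{(n+1)N}{(n-1)!}.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{c:hole}
Let $H$ be a hole. Suppose that every two distinct points $a,b\in\partial H$ can be joined by a rectifiable path $\gamma\subset\overline G\setminus\{\infty\}$ such that
\begin{equation*}
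\int_\gamma e_{ab}(t)^{n-1}|\varphi(t)|^{n+1}\,|dt|\le N|a-b|.
\end{equation*}
Let $f$ be analytic in $G$, $f(\infty)=0$, and $|f^{(n)}|\le|\varphi|^{n+1}$. Then
\begin{equation*}
n!\,\bigl|f[z_0,\dots,z_n]\bigr|\le n(n+1)N,\qquad z_0,\dots,z_n\in\mathbb C\setminus H.
\end{equation*}
\end{corollary}
\begin{proof}
Suppose first that $f$ is analytic near $\overline G$. The divided difference is analytic in each $z_k$ and tends to zero as $z_k\to\infty$. By the maximum principle, it suffices to consider points on $\partial H$, and by continuity we may take them distinct. Then Theorem~\ref{t:Voronoi} applies.

In the general case we approximate $f$. We may assume that $0$ is an interior point of $H$. Write $f^{(n)}=\varphi^{n+1}h(\varphi)$, where $h$ is analytic in $\mathbb D$ and $|h|\le1$. For $0<\tau<1$, the function $(z\varphi(z))^{n+1}h(\tau\varphi(z))$ is analytic in $G$ and continuous on $\overline G$. By Mergelyan's theorem~\cite[Theorem 20.5]{Rudin} in the variable $1/z$, it is a uniform limit of polynomials $P(1/z)$. Each function $z^{-n-1}P(1/z)$ is the $n$th derivative of a polynomial in $1/z$ without a constant term.

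Since $|z\varphi(z)|$ is bounded away from zero on $\overline G$, letting $\tau\to1$ we obtain such polynomials $g_\nu$ with $|g_\nu^{(n)}|\le(1+1/\nu)|\varphi|^{n+1}$ on $\overline G$ and $z^{n+1}g_\nu^{(n)}\to z^{n+1}f^{(n)}$ locally uniformly in $G$. Integrating $n$ times from infinity, we see that $g_\nu\to f$ locally uniformly in $G$. We apply the first case to $g_\nu$ and pass to the limit.
\end{proof}

\section{The exact rate of growth}\label{s:rate}
For a hole $H$, we set
\begin{equation*}
q(H)=\sup_{\substack{a,b\in\partial H\\a\ne b}}\;\inf_\gamma\;\max_{t\in\gamma}\;|\varphi(t)|\,\frac{|t-a|+|t-b|}{|a-b|}.
\end{equation*}
Here $\gamma$ runs over all paths from $a$ to $b$ in $\overline G$, and the value at $t=\infty$ is defined by continuity. Taking $t=a$, we see that $q(H)\ge1$.

A rectifiable Jordan curve is called \emph{chord-arc} if there is $L\ge1$ such that any two of its points $a$ and $b$ are joined by an arc of this curve of length at most $L|a-b|$. Piecewise smooth Jordan curves without cusps have this property.

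\begin{theorem}\label{t:rate}
Let $q=\max_jq(H_j)$. Then $\liminf_{n\to\infty}C_n^{1/n}\ge q$. If the boundaries of all the holes are chord-arc, then $q<\infty$ and
\begin{equation*}
\lim_{n\to\infty}C_n^{1/n}=q.
\end{equation*}
\end{theorem}

\begin{proof}[Proof of the lower estimate]
Fix a hole $H$. By Lemma~\ref{l:scalar} and Theorem~\ref{t:lower}, we may assume that $q(H)>1$, and it suffices to show that $\liminf B_n^{1/n}\ge\rho$ whenever $1<\rho<q(H)$. We fix $\rho_1$ with $\rho<\rho_1<q(H)$.

\emph{Step 1. The choice of two points.} For distinct finite points $a=\psi(\alpha)$ and $b=\psi(\beta)$ of $\overline G$, we put
\begin{equation*}
P(u)=u\,\frac{b-\psi(u)}{b-a},\qquad Q(u)=u\,\frac{\psi(u)-a}{b-a}.
\end{equation*}
These functions are analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. For $t=\psi(u)$ we have $|P(u)|+|Q(u)|=|\varphi(t)|e_{ab}(t)$.

By the definition of $q(H)$, there are $\alpha$ and $\beta$ on the unit circle for which $\inf\max(|P|+|Q|)>\rho_1$, the infimum being taken over the paths from $\alpha$ to $\beta$ in $\overline{\mathbb D}$. This inequality survives a small shift of $\alpha$ and $\beta$. Indeed, $P$ and $Q$ change little in the uniform norm, and a path between the new points can be extended to the old ones by short segments on which $|P|+|Q|$ is close to $1$. So we fix $a$ and $b$ with this property that lie in $D$. Then $r_0=\max\{|\alpha|,|\beta|\}<1$.

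\emph{Step 2. Integrals controlled by $B_n$.} We apply \eqref{e:Taylor int}, \eqref{e:Taylor est}, and~\eqref{e:Ptolemy} to the test function~\eqref{e:test}, and substitute $t=\psi(u)$. With $x=s-a$ and $y=s-b$, we obtain
\begin{equation}\label{e:moments}
\biggl|\int_\alpha^\beta(xP+yQ)^{n-1}u^kw(u)\,du\biggr|\le B_n\max\{|x|,|y|\}^{n-1},
\end{equation}
where $w(u)=u^2\psi'(u)$. The function $w$ is analytic and has no zeros in $\mathbb D$. In particular, we may integrate along the segment $[\alpha,\beta]$. By homogeneity and continuity, \eqref{e:moments} holds for all $x,y\in\mathbb C$.

Trivially, \eqref{e:moments} also holds with $cK^nr_0^k$ in place of $B_n$, where $K=\max_{\overline{\mathbb D}}(|P|+|Q|)$. Fix $\varepsilon\in(0,1)$. Taking a weighted geometric mean, we may replace $B_n$ by $cB_n^{1-\varepsilon}K^{\varepsilon n}r_0^{\varepsilon k}$. Choose $r_1$ and $r_2$ with $r_0^\varepsilon<r_1<r_2<1$. For a function $h$ analytic near the disc $|u|\le r_1$, we expand $h/w$ in powers of $u$ and use the Cauchy inequalities. Since $\sum_k(r_0^\varepsilon/r_1)^k$ converges, for $|x|,|y|\le1/\rho$ we get
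\begin{equation}\label{e:any h}
\biggl|\int_\alpha^\beta(xP+yQ)^{n-1}h(u)\,du\biggr|\le c\rho^{-n}B_n^{1-\varepsilon}K^{\varepsilon n}\max_{|u|=r_1}|h(u)|.
\end{equation}

\emph{Step 3. A separating curve.} The compact set $Y=\{\,u\in\overline{\mathbb D}:|P|+|Q|\le\rho\,\}$ contains $\alpha$ and $\beta$. Let $V$ be the component of the relatively open set $\{\,u\in\overline{\mathbb D}:|P|+|Q|<\rho_1\,\}$ that contains $\alpha$. By Step~1, $\beta\notin V$. The sets $Y\cap V$ and $Y\setminus V$ are compact and disjoint. So there is a smooth real function $\chi$ on the plane that equals $0$ on the first set and $1$ on the second.

By Sard's theorem, some $\lambda\in(0,1)$ is a regular value of $\chi$ and of its restrictions to the circle $|u|=r_2$ and to the segment $[\alpha,\beta]$. The set $\{\chi=\lambda,\ |u|\le r_2\}$ consists of finitely many smooth curves, and it crosses the segment transversally an odd number of times. Hence one of these curves, $v(\tau)$, $\tau\in[0,1]$, crosses it an odd number of times. Either this curve has both ends on the circle $|u|=r_2$, or it is closed. In the latter case we choose its initial point off the segment. The curve does not meet $Y$, so $|P|+|Q|>\rho$ on it.

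There are smooth functions $x(\tau)$ and $y(\tau)$, periodic if the curve is closed, such that
\begin{equation*}
x(\tau)P(v(\tau))+y(\tau)Q(v(\tau))=1,\qquad|x(\tau)|,\,|y(\tau)|\le1/\rho.
\end{equation*}
Indeed, near a given $\tau_0$ we take unimodular numbers $x_0$ and $y_0$ with $x_0P+y_0Q=|P|+|Q|$ at $v(\tau_0)$, and divide them by $x_0P(v(\tau))+y_0Q(v(\tau))$. These local solutions are then glued by a partition of unity.

\emph{Step 4. The Stokes formula.} We put
\begin{equation*}
S(u,\tau)=x(\tau)P(u)+y(\tau)Q(u),\qquad\zeta(u,\tau)=u-v(\tau),
\end{equation*}
and consider the rectangle $\Pi=[\alpha,\beta]\times[0,1]$. The map $\zeta:\Pi\to\mathbb C$ has an odd number of zeros, all of them interior and nondegenerate. Therefore its winding number along $\partial\Pi$ is odd, and
\begin{equation}\label{e:winding}
\biggl|\oint_{\partial\Pi}\frac{d\zeta}\zeta\biggr|\ge2\pi.
\end{equation}

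Since $S(v(\tau),\tau)=1$, the function $(S^n-1)/\zeta$ is smooth. Differentiating the same identity, we see that the function
\begin{equation*}
h_\tau(u)=\frac{v'(\tau)\,\partial_uS(u,\tau)+\partial_\tau S(u,\tau)}{u-v(\tau)}
\end{equation*}
is analytic in $\mathbb D$. It does not depend on $n$. By the maximum principle in a disc of radius between $r_2$ and $1$, it is bounded on $|u|=r_1$ uniformly in $\tau$. The Stokes formula gives
\begin{equation*}
\oint_{\partial\Pi}\frac{S^n-1}\zeta\,d\zeta=n\iint_\Pi S^{n-1}h_\tau(u)\,d\tau\wedge du.
\end{equation*}
By~\eqref{e:any h}, the modulus of the right side is at most $cn\rho^{-n}B_n^{1-\varepsilon}K^{\varepsilon n}$.

We now estimate the integral of $S^n\,d\zeta/\zeta$ over $\partial\Pi$. On the sides $u=\alpha$ and $u=\beta$ we have $S=\alpha x(\tau)$ and $S=\beta y(\tau)$, so these sides contribute at most $c\rho^{-n}$. If the curve is closed, the sides $\tau=0$ and $\tau=1$ cancel. Otherwise $|v|=r_2$ on them, and we estimate them by~\eqref{e:any h} with $h=S/\zeta$. Comparing with~\eqref{e:winding}, we arrive at
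\begin{equation*}
2\pi\le c\rho^{-n}\bigl(1+nB_n^{1-\varepsilon}K^{\varepsilon n}\bigr).
\end{equation*}
Since $\rho>1$, it follows that $\liminf B_n^{(1-\varepsilon)/n}\ge\rho K^{-\varepsilon}$. The number $K$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper estimate]
Let $\partial H$ be chord-arc with constant $L$. Any two finite points $t,t'\in\overline G$ can be joined in $\overline G$ by a path of length at most $L|t-t'|$: we take the segment $[t,t']$ and replace its part between the first and the last points on $\partial H$ by an arc of $\partial H$. In particular, $q(H)\le L$.

Let $\rho>q$. We claim that any two distinct points $a,b\in\partial H$ can be joined in $\overline G\setminus\{\infty\}$ by a path of length at most $L_\rho|a-b|$ on which $|\varphi|e_{ab}\le\rho$, with $L_\rho$ independent of $a$ and $b$. Given this, Corollary~\ref{c:hole} applies to every hole with $N=L_\rho\rho^{n-1}$. Then Lemmas~\ref{l:scalar} and~\ref{l:split} and estimate~\eqref{e:f0} yield $C_n\le cn^2\rho^n$, as required.

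To prove the claim, take $q<\rho_1<\rho_2<\rho$ and a path from $a$ to $b$ on which $|\varphi|e_{ab}\le\rho_1$. As $t\to\infty$, the function $|\varphi(t)|(|t-a|+|t-b|)$ tends to $2\capa H$ uniformly in $a,b\in\partial H$. So there is a circle $|t|=R$ around $H$, independent of $a$ and $b$, on which the ratio of any two values of this function is at most $\rho_2/\rho_1$. If the path meets this circle, we replace its part between the first and the last meeting points by an arc of the circle. We obtain a path $\gamma$ in $X=\overline G\cap\{|t|\le R\}$ on which $|\varphi|e_{ab}\le\rho_2$. Put $\mu=\min_X|\varphi|>0$. Then $e_{ab}\le\rho_2/\mu$ on $\gamma$, so $\gamma$ lies in the disc $|t-a|\le\rho_2|a-b|/\mu$.

Let $\delta>0$. Among all chains $a=t_0,t_1,\dots,t_l=b$ of points of $\gamma$ with $|t_{j+1}-t_j|\le\delta|a-b|$, choose one with the least $l$. The points $t_0,t_2,t_4,\dots$ are pairwise more than $\delta|a-b|$ apart. Hence $l$ is bounded in terms of $\delta$ and $\rho_2/\mu$. We join consecutive points by paths in $\overline G$ of length at most $L\delta|a-b|$. The resulting path has length at most $lL\delta|a-b|$, and each of its points $t$ is within $L\delta|a-b|$ of some $t_j$. Therefore
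\begin{equation*}
|\varphi(t)|e_{ab}(t)\le|\varphi(t)|e_{ab}(t_j)+2L\delta\le\rho_2+\frac{\rho_2}\mu\,\omega(L\delta\diam H)+2L\delta,
\end{equation*}
where $\omega$ is the modulus of continuity of $\varphi$ on $\overline G\setminus\{\infty\}$. The right side is at most $\rho$ for a sufficiently small $\delta$ that does not depend on $a$ and $b$.
\end{proof}

The next corollary shows that the base of the exponential in Theorem~\ref{t:lower} is attained, whatever the value of the ratio $\capa H/r(H)$.

\begin{corollary}\label{c:ellipse}
Let $D$ have one hole $H$, bounded by an ellipse with semi-axes $R_1\ge R_2$. Then
\begin{equation*}
q=\frac{\capa H}{r(H)}=\frac{R_1+R_2}{2R_2}\qquad\text{and}\qquad\frac{q^n}{cn^2}\le C_n\le cn^2q^n.
\end{equation*}
\end{corollary}
\begin{proof}
After a similarity of the plane, $\psi(u)=1/u+\lambda u$ with $0\le\lambda<1$. The semi-axes are $1\pm\lambda$, $\capa H=1$, and $r(H)=1-\lambda$. By Theorems~\ref{t:lower} and~\ref{t:rate}, it suffices to prove that $C_n\le cn^2(1-\lambda)^{-n}$.

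We join the boundary points $a=\psi(\alpha)$ and $b=\psi(\beta)$ by the image $\gamma$ of the chord $u=(1-\tau)\alpha+\tau\beta$, $\tau\in[0,1]$. From $\psi(u)-\psi(\alpha)=(\alpha-u)(1-\lambda u\alpha)/(u\alpha)$ it follows that, at $t=\psi(u)$,
\begin{equation*}
|\varphi(t)|e_{ab}(t)=\frac{\tau|1-\lambda u\alpha|+(1-\tau)|1-\lambda u\beta|}{|1-\lambda\alpha\beta|}.
\end{equation*}
Since $\tau\alpha+(1-\tau)\beta=\alpha\beta\bar u$, the square of the numerator is at most
\begin{equation*}
\tau|1-\lambda u\alpha|^2+(1-\tau)|1-\lambda u\beta|^2=1-|u|^2+|u|^2|1-\lambda\alpha\beta|^2.
\end{equation*}
Hence $|\varphi|e_{ab}\le1/(1-\lambda)$ on $\gamma$. Besides,
\begin{equation*}
\int_\gamma|\varphi(t)|^2|dt|=\int_{[\alpha,\beta]}|1-\lambda u^2|\,|du|\le\frac{1+\lambda}{1-\lambda}\,|a-b|.
\end{equation*}
Thus Corollary~\ref{c:hole} applies with $N=2(1-\lambda)^{-n}$. (If the chord passes through $0$, we go around $0$ along a small semicircle, which changes the integral arbitrarily little.) We conclude by Lemmas~\ref{l:scalar} and~\ref{l:split} and estimate~\eqref{e:f0}.
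\end{proof}

For other holes, Theorem~\ref{t:rate} can give a strictly larger base than Theorem~\ref{t:lower}.

\begin{example}
Let $H$ be a square. Then $\capa H/r(H)=\Gamma(1/4)^2/(2\pi^{3/2})=1.18\ldots$, but $q(H)\ge\sqrt2$. Indeed, take $a$ and $b$ on adjacent sides at a small distance $\varepsilon$ from their common vertex. Every path from $a$ to $b$ in $\overline G$ meets the line of the diagonal through this vertex, possibly at infinity. At such a point $t$ we have $|t-a|=|t-b|\ge\varepsilon$ and
\begin{equation*}
|\varphi(t)|e_{ab}(t)=\sqrt2\,|\varphi(t)|\,|t-a|/\varepsilon.
\end{equation*}
If $|t-a|\le\sqrt\varepsilon$, then $|\varphi(t)|=1-o(1)$ as $\varepsilon\to0$. Otherwise $|\varphi(t)|\,|t-a|\ge c\sqrt\varepsilon$. In both cases $|\varphi(t)|e_{ab}(t)\ge\sqrt2-o(1)$.
\end{example}

\section{Numerical example}\label{s:example}
The loss is already large for moderate $n$. We show this on an example in which the calculations can be done in closed form.

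Let $H$ be the ellipse with foci $\pm1$ and semi-axes $2/\sqrt3$ and $1/\sqrt3$. By Corollary~\ref{c:ellipse}, $q=3/2$. The exterior of $H$ is given by $|J(z)|>\sqrt3$, where $J(z)=z+\sqrt{z^2-1}$. Let $g$ be the probability density on $[-1,1]$ proportional to $(1-x^2)^{n+1/2}$, and let
\begin{equation*}
f(z)=\int_{-1}^1\frac{g(x)}{z-x}\,dx.
\end{equation*}
By the Rodrigues formula, $g^{(n)}$ is proportional to $U_n(x)\sqrt{1-x^2}$, where $U_n$ is the Chebyshev polynomial of the second kind. The Cauchy transform of the latter function is $\pi J^{-n-1}$. Since $f(z)\sim1/z$ at infinity, we get
\begin{equation*}
f^{(n)}=(-1)^nn!\,(2/J)^{n+1},\qquad\sup_D|f^{(n)}|=n!\,(2/\sqrt3)^{n+1}.
\end{equation*}

Let $n$ be odd. Let half of the points $z_0$, \dots, $z_n$ tend to $i/\sqrt3$ and the other half to $-i/\sqrt3$. Then $|f[z_0,\dots,z_n]|$ tends to $\int g(x)(x^2+1/3)^{-(n+1)/2}\,dx$. The second moment of $g$ is $1/(2n+4)$, so Jensen's inequality gives
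\begin{equation*}
M_n\ge\Bigl(\frac32\Bigr)^{n+1}\Bigl(1+\frac3{2n+4}\Bigr)^{-(n+1)/2}>e^{-3/4}\Bigl(\frac32\Bigr)^{n+1}.
\end{equation*}

By Lemma~\ref{l:scalar} and the case of $1\times1$ matrices, $M_n$ is the least constant in~\eqref{e:main} that serves all normal matrices with spectrum in $D$ in the norm $\lVert\cdot\rVert_{2\to2}$. For this hole it exceeds $3\cdot10^2$ when $n=15$ and $2\cdot10^5$ when $n=31$. If the ellipse is replaced by a disc, then by Theorem~\ref{t:round} the same constant remains bounded for all $n$.

\end{document}
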